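\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{The Hessian Norm of Deep ReLU Networks\\ from Two Moments of the Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer, Hanin and Rolnick bound the initial sharpness of a ReLU network of depth $L$ and width $n$ by showing that the mean squared Frobenius norm of its loss Hessian has order $n^2L^2$. Their proof goes through fourteen coupled recursions for moments of derivatives. We give a short, self-contained proof that needs only the second and fourth moments of the network output. The main observation is that each off-diagonal block of the Hessian can be computed from a single Gaussian bilinear form. The proof gives two-sided bounds at every width and depth, and it identifies the leading term up to an error $O(n)$. It also shows that the original statement needs a correction: the coefficient of $n^2L^2$ lies between two constants, but does depend on the architecture.
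\end{abstract}

\section{Introduction}

The curvature of the loss at initialization is closely tied to the learning rates at which training can begin. For fully connected ReLU networks, \citet{IHR} control this curvature through the Frobenius norm of the loss Hessian $H$. Their Theorem~1 concerns networks with $L$ hidden layers whose widths lie between $cn$ and $Cn$, and asserts that
\begin{equation}\label{eq:IHR}
\left|\,\E\norm{H}_F^2-C_1n^2L^2\,\right|\le C_2n .
\end{equation}
They prove it by following mixed moments of first and second derivatives from layer to layer. We show that no derivative has to be followed through the network. This note does three things:
\begin{itemize}
\item In Appendix~\ref{sec:proof}, we derive \eqref{eq:IHR} from three elementary lemmas: a sign symmetry, a computation of two output moments, and an identity for bilinear forms. All three are proved in full.
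\item In Theorem~\ref{thm:main}, we record the stronger estimate that this argument gives. For all widths $n_\ell$ and all depths, it determines $\E\norm{H}_F^2$ within a factor $\prod_{\ell=1}^L(1+5/n_\ell)$.
\item In Remark~\ref{rem:constant}, we correct the original statement, which says that $C_1$ depends only on $c$ and $C$. Read literally this is false, since at constant width $C_1=\frac52-\frac{3}{2L}$. We prove \eqref{eq:IHR} with an explicit $C_1$ that always lies in $[c^2,\frac52C^2]$.
\end{itemize}

\section{Related Work}

At a single input, a random ReLU network behaves like a linear network whose neurons are deleted by independent fair coins. \citet[Proposition~2]{HNa} prove this for Jacobians by conjugating the weights with random signs; see also \citet[Proposition~5.2]{LH}. Our Lemma~\ref{lem:mask} applies their idea to the Hessian. The output moments in Lemma~\ref{lem:moments} are also known, as is the role of $\sum_\ell 1/n_\ell$ in their growth \citep{HR,HNa,Noci}.

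The idea of controlling derivatives by the forward pass has precedents too. \citet{LGW} compare the second and fourth moments of the gradient with respect to one layer to those of the output. Our formula for the diagonal blocks of $H$ is an instance of their duality. \citet{Orvieto} use Cauchy--Schwarz to bound Hessian blocks from above by forward statistics. Other related computations include the path expansions of \citet{HNb} for the neural tangent kernel and its first update, and the infinite-width moments of the Hessian for smooth activations found by \citet{JGH}.

The closest work is \citet{IHR} itself, which contains the only earlier derivation of \eqref{eq:IHR} that we know of. It expands the square of each Hessian entry, integrates out the last layer, and analyzes the resulting moments using four recursions with one weight index and ten with two. Like them, we rely on the independence of the ReLU gates. We then integrate out only the one or two layers in which a given block is differentiated. What this adds to the works above is the use of Lemma~\ref{lem:bilinear}, a routine Gaussian computation, to express an off-diagonal block exactly in terms of conditional moments of the output. This replaces all fourteen recursions.

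\section{Preliminaries}\label{sec:prelim}

Let $L,n_0,\dots,n_L\ge1$ and $n_{L+1}=1$. The weights $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$, $1\le \ell\le L+1$, have independent $\mathcal N(0,2/n_{\ell-1})$ entries, and there are no biases. For an input $x$ with $\norm{x}^2=n_0$, put
\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}),\qquad f=z^{(L+1)},
\]
where $\sigma(t)=\max(t,0)$ acts on each coordinate. The label $y$ may be fixed or random. It is independent of the weights, and $\tau:=\E y^2<\infty$. The theorem of \citet{IHR} likewise concerns one input, and its proof takes $y$ centered with $\tau=1$.

We write $H$ for the Hessian of $\frac12(f-y)^2$ with respect to all the weights. For $0\le\ell,m\le L$, the block $H_{\ell m}$ has rows indexed by the entries of $W^{(\ell+1)}$ and columns indexed by those of $W^{(m+1)}$. Finally, set
\[
\kappa:=\prod_{\ell=1}^L\Big(1+\frac5{n_\ell}\Big).
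\]

\section{Estimates for the Loss Hessian}

We begin with the consequence that matters for learning rates.

\begin{corollary}[Informal]\label{cor:informal}
Take a random constant-width ReLU network whose width is at least its depth, and a data set of fixed size and dimension. The Frobenius norm of the loss Hessian has root mean square of order $\text{depth}\times\text{width}$, and the expected sharpness is at most of this order.
\end{corollary}

\subsection{Formal Statements}

\begin{theorem}\label{thm:main}
In the setting of \S\ref{sec:prelim}, there are numbers $\rho_{\ell m}\in[1,\kappa]$, not depending on the label, such that
\begin{equation}\label{eq:blocks}
\E\norm{H_{\ell\ell}}_F^2=\kappa n_\ell^2,\qquad
\E\norm{H_{\ell m}}_F^2=\Big(\kappa+\rho_{\ell m}+\frac\tau2\Big)n_\ell n_m\quad(\ell\ne m).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
M\le\E\norm{H}_F^2\le\kappa M,\qquad
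M:=\sum_{\ell=0}^Ln_\ell^2+(4+\tau)\sum_{0\le\ell<m\le L}n_\ell n_m .
\end{equation}
In particular, fix $n_0\ge 1$ and $c,C>0$, and let $\tau=1$. For each $L$ there is a constant $C_2=C_2(n_0,L,c,C)$ such that \eqref{eq:IHR} holds whenever $cn\le n_1,\dots,n_L\le Cn$, with
\begin{equation}\label{eq:C1}
C_1=\frac1{n^2L^2}\Big(\sum_{\ell=1}^Ln_\ell^2+5\sum_{1\le\ell<m\le L}n_\ell n_m\Big)\in\Big[c^2,\frac52C^2\Big].
\end{equation}
\end{theorem}

Layerwise learning rates multiply each block by a scalar, so \eqref{eq:blocks} also covers the effective Hessian studied in the appendix of \citet{IHR}.

\begin{remark}[The leading coefficient]\label{rem:constant}
No $C_1$ depending only on $c$ and $C$ can satisfy \eqref{eq:IHR}. Indeed, for $c=C=1$ and $\tau=1$, \eqref{eq:sandwich} gives
\[
\lim_{n\to\infty}\frac{\E\norm{H}_F^2}{n^2L^2}=\frac52-\frac3{2L},
\]
which is $1$ for $L=1$ and $7/4$ for $L=2$. When $c<C$, the coefficient must also depend on the ratios $n_\ell/n$, as the case $L=1$ already shows. The corrected statement matches the way the original proof ends, with an estimate that holds up to constants and a factor $1+O(1/n)+O(1/L)$. The input dimension is fixed in advance in both statements, and $C_2$ must depend on it because $M\ge n_0^2$.
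\end{remark}

\begin{corollary}[Precise form of Corollary~\ref{cor:informal}]\label{cor:formal}
Let $x_1,\dots,x_k$ have squared norm $n_0$. Let $y_1,\dots,y_k$ have mean $0$ and variance $1$, and be independent of each other and of the weights. Denote by $\bar H$ the Hessian of $\frac1{2k}\sum_i(f(x_i)-y_i)^2$ and by $\lambda_1$ its largest eigenvalue. With $N=n_0+\dots+n_L$,
\[
\frac{N^2}{2k}\le\E\norm{\bar H}_F^2\le\frac52\kappa N^2,\qquad
\E|\lambda_1|\le N\sqrt{5\kappa/2},\qquad
\E\frac2{|\lambda_1|}\ge\frac2{N\sqrt{5\kappa/2}} .
\]
\end{corollary}

\begin{proof}
The matrix $\bar H$ is the average of the one-sample Hessians $H_i$, so convexity and \eqref{eq:sandwich} give the upper bound on its norm. The two eigenvalue bounds follow from $|\lambda_1|\le\norm{\bar H}_F$ and Jensen's inequality.

For the lower bound, write $H_i=B_i-y_iF_i$, where $F_i$ is the Hessian of $f(x_i)$ and $B_i$ does not involve the labels. For $\ell\ne m$, the coefficient of $\tau$ in \eqref{eq:blocks} shows that $\E\norm{(F_i)_{\ell m}}_F^2=n_\ell n_m/2$. Averaging over the labels therefore gives $\E\norm{\bar H_{\ell m}}_F^2\ge n_\ell n_m/(2k)$. The diagonal blocks $(H_i)_{\ell\ell}$ are outer squares of gradients, so their pairwise inner products are nonnegative and $\E\norm{\bar H_{\ell\ell}}_F^2\ge \kappa n_\ell^2/k$. Now sum over the blocks.
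\end{proof}

\subsection{Proof Outline for Theorem~\ref{thm:main}}

\begin{enumerate}
\item Replace the ReLU gates by independent coins (Lemma~\ref{lem:mask}). The output becomes linear in each weight matrix separately.
\item Check that the output has second moment $2$ and fourth moment $12\kappa$ (Lemma~\ref{lem:moments}).
\item Freeze all layers but two. The output is now a Gaussian bilinear form, and its second and fourth moments determine the mean squared norm of the corresponding block (Lemma~\ref{lem:bilinear}).
\item Average over the frozen layers and sum over the blocks.
\end{enumerate}

\section{Conclusion}

Two moments of the output determine $\E\norm{H}_F^2$ with relative error at most $\kappa-1\le\exp(5\sum_{\ell=1}^L1/n_\ell)-1$. The estimate is thus asymptotically exact whenever $\sum_{\ell\ge1} 1/n_\ell\to0$, even if the depth grows. It also explains the scale $n^2L^2$: there are about $L^2$ blocks, and each contributes a multiple of the product of two fan-ins.

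The argument uses Gaussian weights, the piecewise linearity of ReLU and the absence of biases. For several inputs it gives the order of magnitude but not the leading coefficient, since gates at different inputs are correlated.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Masks and Preparatory Lemmas}

A \emph{mask} is a tuple $D=(D^{(1)},\dots,D^{(L)})$, where $D^{(j)}$ is an $n_j\times n_j$ diagonal matrix with entries in $\{0,1\}$. There are $2^h$ masks, where $h=n_1+\dots+n_L$. Define
\[
z_D^{(1)}=W^{(1)}x,\qquad z_D^{(j+1)}=W^{(j+1)}D^{(j)}z_D^{(j)},\qquad f_D=z_D^{(L+1)},
\]
and let $H^D$ be the Hessian of $\frac12(f_D-y)^2$. The polynomial $f_D$ is linear in each $W^{(j)}$ separately. A \emph{random mask} is one chosen uniformly, independently of the weights and the label.

\begin{lemma}\label{lem:mask}
The Hessian $H$ exists almost surely, and $\E\norm{H_{\ell m}}_F^2=\E\norm{H^D_{\ell m}}_F^2$ for a random mask $D$.
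\end{lemma}

\begin{proof}
Call a mask \emph{live} if no $D^{(j)}$ is zero. Let $R_D$ be the open set of weights for which, for all $j\le L$, the vector $z_D^{(j)}$ is positive where $D^{(j)}$ has a $1$ and negative where it has a $0$. On $R_D$, induction gives $z^{(j)}=z_D^{(j)}$ for all $j$. So the sets $R_D$ are disjoint, and $H=H^D$ on $R_D$.

Almost surely, a layer that receives a nonzero vector has no zero pre-activation. Hence, almost surely, either $W\in R_D$ for a live $D$, or some hidden layer has only strictly negative pre-activations. In the second case $f$ vanishes near $W$, so $H=0$. Thus
\begin{equation}\label{eq:regions}
\E\norm{H_{\ell m}}_F^2=\sum_{D\text{ live}}\E\big[\norm{H^D_{\ell m}}_F^2\,\mathbf 1_{R_D}\big].
\end{equation}

Fix a live $D$. Consider the $2^h$ maps $W^{(j)}\mapsto S^{(j)}W^{(j)}S^{(j-1)}$, where $S^{(1)},\dots,S^{(L)}$ are diagonal sign matrices and $S^{(0)},S^{(L+1)}$ are identities. Each map preserves the law of $W$ and sends $z_D^{(j)}$ to $S^{(j)}z_D^{(j)}$. In particular it preserves the polynomial $f_D$, so it changes the entries of $H^D$ only by signs. Since $D$ is live, almost surely no coordinate of any $z_D^{(j)}$ vanishes, and then exactly one of the maps moves $W$ into $R_D$. Averaging over the maps shows that the term indexed by $D$ in \eqref{eq:regions} equals $2^{-h}\E\norm{H^D_{\ell m}}_F^2$. Masks that are not live have $H^D=0$, so the sum is the average over all masks.
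\end{proof}

\begin{lemma}\label{lem:moments}
For a random mask $D$, we have $\E f_D^2=2$ and $\E f_D^4=12\kappa$.
\end{lemma}

\begin{proof}
Put $q_0=1$ and $q_j=\norm{D^{(j)}z_D^{(j)}}^2/n_j$. Given the earlier layers, the coordinates of $z_D^{(j)}$ are independent $\mathcal N(0,2q_{j-1})$ variables. So $q_j$ is conditionally distributed as $q_{j-1}$ times the average of $n_j$ independent copies of $2\xi G^2$, where $\xi\sim\mathrm{Bernoulli}(1/2)$ and $G\sim\mathcal N(0,1)$ are independent. The variable $2\xi G^2$ has mean $1$ and variance $5$, whence $\E q_L=1$ and $\E q_L^2=\kappa$. Finally, $f_D$ is conditionally $\mathcal N(0,2q_L)$.
\end{proof}

\subsection{Reducing a Block to Moments of the Output}

\begin{lemma}\label{lem:bilinear}
Let $g=u^\top Av$, where $A$ is a fixed matrix and $u,v$ are independent standard Gaussian vectors, and put $s=\E g^2$. For $y\in\R$, let $K$ be the matrix with entries $\partial_{u_i}\partial_{v_j}\frac12(g-y)^2$. Then
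\[
\E\norm{K}_F^2=\tfrac13\E g^4+s^2+y^2s
\qquad\text{and}\qquad s^2\le\tfrac13\E g^4 .
\]
\end{lemma}

\begin{proof}
For any matrix $B$ of the same shape as $A$, we have $\E[g\,u^\top Bv]=\tr(A^\top B)$. In particular $s=\norm{A}_F^2$. Put $t=\tr\big((A^\top A)^2\big)\ge0$. Diagonalizing $A^\top A$ shows that $\norm{Av}^2$ has mean $s$ and variance $2t$. Given $v$, the variable $g$ is $\mathcal N(0,\norm{Av}^2)$, so
\[
\tfrac13\E g^4=\E\norm{Av}^4=s^2+2t .
\]
This proves the inequality. Next, $K=(Av)(A^\top u)^\top+(g-y)A$, and therefore
\[
\norm{K}_F^2=\norm{Av}^2\norm{A^\top u}^2+2(g-y)\,u^\top AA^\top Av+(g-y)^2s .
\]
The three terms have means $s^2$, $2t$ and $s^2+y^2s$. The first two add up to $\frac13\E g^4$.
\end{proof}

\subsection{Completing the Proof}

By Lemma~\ref{lem:mask}, we may replace $H$ by $H^D$ for a random mask $D$. Let $u_\ell$ be the standard Gaussian vector listing the entries of $\sqrt{n_\ell/2}\,W^{(\ell+1)}$. A derivative in $W^{(\ell+1)}$ is $\sqrt{n_\ell/2}$ times the corresponding derivative in $u_\ell$.

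\paragraph{Diagonal blocks.}
Condition on everything except $u_\ell$. Then $f_D=a^\top u_\ell$ for a fixed vector $a$. So $H^D_{\ell\ell}=\frac{n_\ell}2aa^\top$, and the conditional fourth moment of $f_D$ is $3\norm{a}^4$. By Lemma~\ref{lem:moments},
\[
\E\norm{H_{\ell\ell}}_F^2=\frac{n_\ell^2}4\,\E\norm{a}^4=\frac{n_\ell^2}{12}\,\E f_D^4=\kappa n_\ell^2 .
\]

\paragraph{Off-diagonal blocks.}
For $\ell\ne m$, condition on everything except $u_\ell$ and $u_m$. Then $f_D=u_\ell^\top Au_m$ for a fixed matrix $A$. Its conditional second moment $s=\norm{A}_F^2$ is independent of $y$, and $\E s=\E f_D^2=2$. Lemmas~\ref{lem:bilinear} and~\ref{lem:moments} give
\[
\E\norm{H_{\ell m}}_F^2=\frac{n_\ell n_m}4\big(4\kappa+\E s^2+2\tau\big),
\qquad
4=(\E s)^2\le\E s^2\le\tfrac13\E f_D^4=4\kappa .
\]
This proves \eqref{eq:blocks} with $\rho_{\ell m}=\E s^2/4$. Summing over the blocks and using $\kappa\ge1$ gives \eqref{eq:sandwich}.

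\paragraph{Comparable widths.}
Let $\tau=1$ and $cn\le n_1,\dots,n_L\le Cn$. The expression in parentheses in \eqref{eq:C1} lies between $(\sum_{\ell\ge1}n_\ell)^2$ and $\frac52(\sum_{\ell\ge1}n_\ell)^2$, which gives the stated range for $C_1$. By \eqref{eq:sandwich},
\[
0\le\E\norm{H}_F^2-C_1n^2L^2\le(\kappa-1)M+n_0^2+5n_0\sum_{\ell=1}^Ln_\ell .
\]
Here $\kappa-1\le(1+5/(cn))^L-1=O(1/n)$ and $M=O(n^2)$. The right-hand side is therefore $O(n)$, with a constant depending only on $n_0,L,c,C$. This is \eqref{eq:IHR}. \qed

\end{document}
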